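\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{Staircase Threshold Strategies and a Double-Logarithmic Limit for Event-Triggered Consensus Tracking of a Smooth Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many control updates can be saved by redesigning the triggering threshold in consensus tracking of $n$th-order strict-feedback agents. The threshold is a function of the held input, is bounded away from zero, and does not depend on the tracking accuracy $\eps$. We assume smooth leader and disturbance signals with bounded derivatives, exact measurements, continuous commands, uniformly bounded states, and an ideal input that keeps varying. The best achievable event rates of the fixed, relative and switched thresholds are shown to have orders $\eps^{-1/n}$, $\eps^{-1/(n+1)}\ln(1/\eps)$ and $(\eps^{-1}\ln(1/\eps))^{1/(n+1)}$, for rational parameters and a large enough switching gate. None of these is the best possible. We construct a $C^\infty$ threshold, nondecreasing in the input magnitude and uniformly as close to the fixed threshold as desired, that attains $(\eps^{-1}\ln\ln(1/\eps))^{1/(n+1)}$. We then prove a matching lower bound for every piecewise Lipschitz threshold and every controller. It holds at all small dyadic accuracy scales outside a set of density zero, and such exceptional scales can occur.
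\end{abstract}

\section{Introduction}

In consensus tracking, a group of followers must reproduce the output of a leader that only some of them observe. The problem arises in vehicle platoons, microgrids and other multi-agent systems (MASs) whose controllers reach their actuators over a network. In such systems the number of control updates matters along with the tracking error.

Event-triggered control updates the input only when a condition is met \cite{astrom,tabuada}. Xing et al.\ \cite{xing17} studied fixed, relative and switched thresholds on the difference between the command and the held input, and one bit per event suffices to implement rules of this kind \cite{xing19}. Wang et al.\ \cite{wang} carried the three strategies over to observer-based consensus tracking, where the error is reduced by tuning the controller. In their simulation the relative threshold gives the fewest events and the fixed threshold the most. Schaa and Berger \cite{schaa} recently combined a fixed threshold with funnel control of first-order systems. These works bound inter-event times for particular controllers. They leave open how few events a given threshold permits, and which threshold is best.

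Limits valid for whole classes of controllers are known for other questions, including transmission rates for stabilization \cite{khojasteh} and $\ell_2$ performance \cite{antunes}. Closest to our setting is the accuracy of sampled control. With unrestricted input values and sampling period $h$, the accuracy $h^{n+1}$ is attainable \cite{su,levant}, and Zapf et al.\ \cite{zapf} prove this order optimal for $n=2$. It corresponds to an update rate $\eps^{-1/(n+1)}$. A threshold rule cannot choose input values freely, since each event moves the input by a whole threshold. We determine what this restriction costs. Under the assumptions of Section~\ref{sec:pre}, our contributions are the following.

\begin{itemize}
\item We find the exact orders of the best event rates for the three strategies of \cite{wang}, with rational parameters and a large enough gate (Table~\ref{tab}). No rational piecewise affine threshold, with any finite number of gates, has a better order than the switched one.
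\item We construct a smooth staircase threshold that beats all of them, with rate $O((\eps^{-1}\ln\ln(1/\eps))^{1/(n+1)})$.
\item We prove that every piecewise Lipschitz threshold needs this rate, at all but $O(\sqrt J)$ of the first $J$ dyadic scales of $\eps$. The bound holds even for controllers that know the plant and the future.
\end{itemize}

Several ingredients have precedents. The sampled loop is deadbeat control with delayed disturbance compensation, as in \cite{su,zapf}. The order $\eps^{-1/n}$ is that of $n$th-order sigma-delta modulation \cite{dd}. The contrast between lattice and dense reachable sets appears in \cite{bicchi}, and Lemma~\ref{lem:tune} uses a standard pull-back argument for iterated function systems. The staircase borrows two ideas: affine maps can push and pop binary digits \cite{moore}, and one map can store infinitely many small maps that are retrieved by conjugation \cite{cf}. To our knowledge, the resulting rates with logarithmic factors are new.

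Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:design} constructs the controllers and the staircase, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{System Model}

The leader has output $y_0=y_r$. Follower $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:mas}
\dot x_{i,k}=x_{i,k+1}+f_{i,k}(x_{i,1},\dots,x_{i,k})+\xi_{i,k}(t)
\end{equation}
for $k=1,\dots,n$, with input $u_i=x_{i,n+1}$ and output $y_i=x_{i,1}$.

\begin{assumption}\label{as:smooth}
The functions $f_{i,k}$, $\xi_{i,k}$ and $y_r$ are $C^\infty$. The signals $\xi_{i,k}$ and $y_r$ and their derivatives up to order $n+2$ are bounded on $[0,\infty)$.
\end{assumption}

This asks for more regularity of the signals than \cite{wang} does. Put $e_i=y_i-y_r$ and $E_i=(e_i,\dots,e_i^{(n-1)})$. By induction, $e_i^{(k-1)}-x_{i,k}$ is a smooth function of $x_{i,1},\dots,x_{i,k-1}$ and of the signals and their derivatives. Hence a bound on $x_i$ gives a bound on $E_i$ and conversely, and
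\begin{equation}\label{eq:normal}
e_i^{(n)}=u_i-F_i(t,E_i).
\end{equation}
Here $F_i$ and its derivatives up to order two are bounded when $E_i$ ranges over a bounded set. The \emph{ideal input} is $u_i^*(t)=F_i(t,0)$. We write
\[
U=\max_i\sup_t|u_i^*(t)|,\qquad L=1+\max_i\sup_t|\dot u_i^*(t)|.
\]

\subsection{Threshold Strategies}

A \emph{threshold} is a function $H:\R\to\R$ with $\inf H>0$. The controller produces a continuous command $w_i$, as the Zeno analysis in \cite{wang} also requires. Starting from $t_0=0$,
\begin{equation}\label{eq:trigger}
\begin{aligned}
u_i(t)&=w_i(t_j),\qquad t\in[t_j,t_{j+1}),\\
t_{j+1}&=\inf\{t>t_j:|w_i(t)-w_i(t_j)|\ge H(w_i(t_j))\}.
\end{aligned}
\end{equation}
We call a value of $u_i$ a \emph{level}. By continuity, each event replaces the level $u$ by $u+H(u)$ or $u-H(u)$. We call this a \emph{step} up or down. Conversely, any finite list of steps at distinct future times is realized by letting $w_i$ interpolate the planned levels linearly.

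The strategies of \cite{wang} are
\begin{gather*}
H_{\rm fix}(u)=\pi,\qquad H_{\rm rel}(u)=\Delta|u|+\pi^*,\\
H_{\rm sw}(u)=\begin{cases}\pi,&|u|<G,\\ \Delta|u|+\pi^*,&|u|\ge G,\end{cases}
\end{gather*}
with design parameters $\pi,\pi^*,G>0$ and $0<\Delta<1$. For $H_{\rm rel}$ and $H_{\rm sw}$ we always take $\pi,\pi^*,\Delta$ rational. Then, for nonnegative integers $p,q$ not both zero,
\begin{equation}\label{eq:nonres}
(1+\Delta)^p(1-\Delta)^q\ne1 .
\end{equation}
Indeed, if $\Delta=a/b$ in lowest terms, then $(b+a)^p(b-a)^q$ is coprime to $b\ge2$.

A threshold is \emph{piecewise Lipschitz} if $\R$ splits into finitely many intervals on each of which it is Lipschitz. It is \emph{rational piecewise affine} if it is affine with rational coefficients on each of them.

\subsection{Directed Graph}

Throughout, the communication graph contains a directed spanning tree rooted at the leader. We fix such a tree and let $p(i)$ be the parent of $i$. Our controller for follower $i$ measures only $z_i=y_i-y_{p(i)}$, without noise.

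\subsection{Problem Formulation}

Let $\nu_i(T)$ count the events of follower $i$ in $[0,T]$. Its lower and upper event rates are
\[
\underline R_i=\liminf_{T\to\infty}\frac{\nu_i(T)}T,\qquad
\overline R_i=\limsup_{T\to\infty}\frac{\nu_i(T)}T .
\]
The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the system, the signals, the threshold and the stated bounds on states or levels, but not on $\eps$ or on the design parameters $h,\omega,\eta,K$ below.

Let $B$ be the $n$-fold convolution of the indicator of $[0,1)$. It is nonnegative, has support $[0,n]$ and integral one, and is a polynomial between consecutive integers. We use two standard facts.

\begin{lemma}\label{lem:diff}
(a) If $\varphi^{(n-1)}$ is absolutely continuous, then
\[
\sum_{j=0}^n(-1)^j\tbinom nj\varphi(t-jh)=h^n\!\int_0^n\! B(\alpha)\varphi^{(n)}(t-\alpha h)\,d\alpha .
\]
(b) Let $\varphi\in C^{n-1}(I)$, where $I$ is an interval of length at most $nh$. Suppose that $|\varphi|\le a$ at $n$ points of $I$ spaced $h$ apart, and that $\varphi^{(n-1)}$ has oscillation at most $b$ on $I$. Then $|\varphi^{(j)}|\le C(ah^{-j}+bh^{n-1-j})$ on $I$ for $0\le j<n$.
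\end{lemma}

\begin{proof}
For (a), iterate $\varphi(t)-\varphi(t-h)=h\int_0^1\dot\varphi(t-\alpha h)\,d\alpha$. For (b), the mean value theorem for differences gives $|\varphi^{(j)}|\le2^jah^{-j}$ at some point of $I$. This proves the case $j=n-1$, and the lower orders follow by integration.
\end{proof}

The next assumption is used only for the lower bounds. It holds, for example, if each $u_i^*$ is periodic and nonconstant.

\begin{assumption}\label{as:move}
For each follower,
\[
\liminf_{T\to\infty}\frac1T\int_0^T|\dot u_i^*(t)|\,dt>0 .
\]
\end{assumption}

\begin{problem}
Keep $H$ fixed as $\eps\to0$. Require $\limsup_{t\to\infty}|e_i(t)|\le\eps$, with states bounded independently of $\eps$. Determine (i) the least order of the event rate for each strategy of \cite{wang}, and (ii) the least order that any piecewise Lipschitz threshold allows.
\end{problem}

\section{Event-Triggered Controller Design}\label{sec:design}

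All four strategies share a sampled loop with period $h$. The loop computes a real number, the \emph{demand}, for each period. The strategies differ in how they imitate the demand by steps.

\emph{Step 1 (initialization).} Set $w_i=u_i=0$ on $[0,nh]$. Let $P_i$ be the polynomial of degree less than $n$ that interpolates $z_i$ at $0,h,\dots,(n-1)h$. Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put
\[
\sigma_i=z_i-\chi P_i,\qquad s_{i,k}=h^{-n}\sigma_i(kh).
\]
We take $nh\le\frac12$, so $s_{i,k}=0$ for $0\le k<n$. All sequences are zero at negative indices.

\emph{Step 2 (demand).} Let $d$ be the backward shift and
\[
\beta(d)=\sum_{l=1}^n\Big(\int_{l-1}^lB\Big)d^l .
\]
Since $\beta(1)=1$, there are polynomials $X,Y$ with
\begin{equation}\label{eq:bezout}
(1-d)^{n+1}X(d)+\beta(d)Y(d)=1 .
\end{equation}
They satisfy $X(0)=1$ and $Y(1)=1$. The demands $v_{i,k}$ are defined by the causal recursion
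\begin{equation}\label{eq:demand}
(1-d)X(d)\,v_i=-Y(d)\,s_i .
\end{equation}

\emph{Step 3 (schedule).} At time $kh$, $k\ge n$, the follower plans finitely many steps for the coming period. The schedule has \emph{defect} at most $\omega$ if
\begin{equation}\label{eq:defect}
\Big|\int_{kh}^t(u_i-v_{i,k})\Big|\le\omega h,\qquad kh\le t\le(k+1)h .
\end{equation}
We describe \emph{ideal} schedules, in which several steps may occur at the same instant. The steps are then moved, in order, to distinct times inside the open period, by so little that the defect grows by at most $h$. Linear interpolation gives a causal continuous command that realizes the schedule through \eqref{eq:trigger}.

\begin{lemma}\label{lem:loop}
Let Assumption~\ref{as:smooth} hold and fix a bounded set of initial states. There are $h_0,M_0,C_0>0$ with the following property. If $h\le h_0$, $h\le\omega\le1$, and all schedules have defect at most $\omega$, then all states and demands are bounded by $M_0$, and for $t\ge2$ and $kh\ge2$,
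\begin{equation}\label{eq:loop}
|e_i(t)|\le C_0\omega h^n,\qquad |v_{i,k}-u_i^*(kh)|\le C_0\omega .
\end{equation}
\end{lemma}

\begin{proof}
For small $h$ the states are uniformly bounded on $[0,nh]$. So are the divided differences of $z_i$ of order less than $n$, and hence the coefficients of $P_i$.

Let a bar denote summation over the followers on the tree path from the leader to $i$, including $i$, and put $\bar s_0=0$. Then $\bar\sigma_i=e_i-\chi\bar P_i$ and
\[
\bar\sigma_i^{(n)}=u_i-\Phi_i,\qquad \Phi_i=F_i(t,E_i)+(\chi\bar P_i)^{(n)} .
\]
Regard $v_i$ also as a function that is constant on each period. Lemma~\ref{lem:diff}(a) gives $(1-d)^n\bar s_i=\beta v_i+r_i$, where $r_{i,k}=0$ for $k<n$ and otherwise
\[
r_{i,k}=\int_0^nB(\alpha)\,(u_i-v_i-\Phi_i)(kh-\alpha h)\,d\alpha .
\]
Integration by parts on each period and \eqref{eq:defect} show that $u_i-v_i$ contributes $O(\omega)$ to this integral. Put $\mu_i=r_i-(1-d)^n\bar s_{p(i)}$, so that $(1-d)^ns_i=\beta v_i+\mu_i$. With \eqref{eq:bezout} and \eqref{eq:demand} this yields
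\begin{equation}\label{eq:fir}
s_i=(1-d)X(d)\,\mu_i,\qquad v_i=-Y(d)\,\mu_i .
\end{equation}

On $[0,nh]$, Lemma~\ref{lem:diff}(b) gives $\bar\sigma_i^{(j)}=O(h)$ for $j<n$. Suppose that one of these derivatives first reaches modulus $1$ at time $t^*$. Up to $t^*$, all $E_i$, $\Phi_i$ and $r_i$ are bounded independently of $h$ and $t^*$. By \eqref{eq:fir} and induction along the tree, so are $\bar s_i$ and $v_i$. By \eqref{eq:defect}, $\bar\sigma_i^{(n-1)}$ then has oscillation $O(h)$ on each period. Lemma~\ref{lem:diff}(b) gives $\bar\sigma_i^{(j)}=O(h)$ up to $t^*$, a contradiction for small $h$. These bounds therefore hold for all time.

For $t\ge1$ we have $\bar\sigma_i=e_i$, so $E_i=O(h)$ and $\Phi_i=u_i^*+O(h)$. Thus $r_{i,k}=-u_i^*(kh)+O(\omega)$ for $kh\ge1+nh$. Apply \eqref{eq:fir} along the tree again, using $Y(1)=1$ and $|\dot u_i^*|\le L$. Each edge takes a fixed number of samples. For small $h$ and $kh\ge\frac32$ we get
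\[
\bar s_{i,k}=O(\omega),\qquad v_{i,k}=u_i^*(kh)+O(\omega).
\]
Now $e_i^{(n-1)}$ has oscillation $O(\omega h)$ on each period, and Lemma~\ref{lem:diff}(b) gives the bound on $e_i$.
\end{proof}

From here on we omit the index $i$ when it plays no role.

\subsection{Fixed-threshold strategy}

The following \emph{relay schedule} has ideal defect at most a given $\omega_0\in(0,1]$. For the demand $v$, step up until $u>v$, and wait until the integral in \eqref{eq:defect} equals $\omega_0h$. Then step down until $u<v$, and wait until it equals $-\omega_0h$. Repeat until the period ends.

This works for any threshold with $H(u)\le|u|+H_0$ for a constant $H_0$, which includes all thresholds in this section. If $|v|\le M_0$, the modulus of the level never exceeds the larger of its initial value and $2M_0+H_0$. For bounded initial levels, each completed wait thus lasts at least $c\omega_0h$, and the schedule has $O(1/\omega_0)$ steps.

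\subsection{Relative-threshold strategy}

A fixed threshold confines the level to a lattice. The other two strategies of \cite{wang} can set the level precisely.

\begin{lemma}\label{lem:tune}
Let $H=H_{\rm rel}$, or let $H=H_{\rm sw}$ with $\pi\le\Delta G+\pi^*$. For every $M$ there is $C$ such that any level in $[-M,M]$ can be driven into any subinterval of $[-M,M]$ of length $\eta\le\frac12$ in at most $C\ln(1/\eta)$ steps, through levels in $[-C,C]$.
\end{lemma}

\begin{proof}
Treat $H_{\rm rel}$ as the case $G=0$. Put $u_0=\pi^*/\Delta$ and use the coordinate $\theta=\ln\frac{u+u_0}{G+u_0}$. For $\theta\ge0$ the two steps add $a=\ln(1+\Delta)$ or subtract $b=-\ln(1-\Delta)$. View $[0,a+b)$ as a circle. Stepping up when $\theta<b$ and down otherwise rotates it by $a$. This rotation is irrational by \eqref{eq:nonres}.

We next find a contraction. From $\theta$ slightly below $b$, a step down gives a level $u$ slightly below $G$. A step up then gives $u'=u+\pi$ if $G>0$, and $u'=(1-\Delta)u+\pi^*$ if $G=0$. In both cases $u'$ exceeds $G$ by a fixed amount. In the coordinate $\theta$, these two steps have positive derivative at most $(u+u_0)/(u'+u_0)\le\lambda_0<1$. Further steps down return to the circle. Restricting to a subinterval, we obtain one sequence of steps $g$ that maps an open arc onto an open arc $I_0$, with $0<g'\le\lambda_0$.

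Let $3\gamma$ be the length of $I_0$. Choose $q$ so that every $q$ consecutive points of a rotation orbit meet every arc of length $\gamma$. Given an arc $I$ shorter than $\gamma$, at most $q$ backward rotations put its midpoint in the middle third of $I_0$, and so put $I$ inside $I_0$. The preimage under $g$ is an arc of length at least $|I|/\lambda_0$. Each of its points can be driven into $I$ in a bounded number of steps. After $O(1+|\ln|I||)$ repetitions the arc has length at least $\gamma$, and every point of the circle reaches it within $q$ steps.

A level in $[-M,M]$ reaches the circle in a bounded number of steps: step up until $u\ge G$, then down until $\theta<a+b$. It remains to treat a general target. Since $H$ is even, we may shrink the target by a factor three and assume that it lies in $[G,M]$ or in $(-G,G)$.

In the first case, cut it at the points $\theta\in a\Z$. A piece of length at least $c\eta$ is the image of an arc in $[0,a)$ under boundedly many steps up. In the second case, cut it at $G-\pi\Z$. A piece of length at least $c\eta$ is the image of a subinterval of $[G-\pi,G)$ under boundedly many steps down of size $\pi$. Because $\pi\le\Delta G+\pi^*$, that subinterval is the image of an arc in $[0,b)$ under one step down. In both cases the arc has length at least $c\eta$.
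\end{proof}

\subsection{Switched-threshold strategy}

Suppose $H=\pi$ on $(-G,G)$. In this zone a step can be undone exactly. A carefully set level can then be kept for many periods, while short pulses supply the corrections.

Call $H$ \emph{$(\eta,K)$-tunable} if, for every $v$ with $|v|\le G-\pi$, every level can be brought within $\eta$ of $v$ in finitely many steps, and $K$ steps suffice when it starts within $4\eta$ of $v$.

\begin{lemma}\label{lem:pulse}
In the setting of Lemma~\ref{lem:loop}, let $H(u)\le|u|+H_0$, and let $H=\pi$ on $(-G,G)$ with $G>U+\pi$. If $H$ is $(\eta,K)$-tunable, with $\eta$ small enough and $K$ large enough, then there are schedules for which
\[
|e_i(t)|\le\eta^{n+1}/K^n\quad(t\ge2),\qquad \overline R_i\le CK/\eta .
\]
\end{lemma}

\begin{proof}
Take $h=\eta/K$ and $Q=\lceil24C_0\rceil$. If $|v_k|>G-\pi-4\eta$, use the relay schedule with $\omega_0=3\eta/Q$. Otherwise proceed as follows.
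\begin{enumerate}
\item If the level $u$ satisfies $|u-v_k|>3\eta$, retune it to within $\eta$ of $v_k$.
\item Split the period into $Q$ equal parts. At the start of each part, step toward $v_k$. Step back after the fraction $|u-v_k|/\pi$ of that part.
\end{enumerate}
Since $|u|+\pi<G$, each pulse returns exactly to $u$. The mean input on each part is $v_k$, and the ideal defect is at most $3\eta/Q$.

Lemma~\ref{lem:loop} applies with $\omega=3\eta/Q+h$. For $K\ge8C_0$ we have $C_0\omega\le\eta/4$. This gives the error bound, and also $|v_k-u^*(kh)|\le\eta/4$ for $kh\ge2$. For small $\eta$ the relay schedule is therefore not used after time $2$. If $K\ge2L$, then also $|v_{k+1}-v_k|\le\eta$, so each later retuning starts within $4\eta$ of its demand and costs at most $K$ steps. Between two retunings the demand changes by more than $2\eta$, so $u^*$ changes by more than $\eta$. This takes time at least $\eta/L$. Hence $\overline R_i\le2Q/h+LK/\eta$.
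\end{proof}

\subsection{Staircase-threshold strategy}

Lemma~\ref{lem:tune} gives $K=O(\ln(1/\eta))$, roughly one step for each binary digit of the target. But retuning needs only a shift of about the size $\eta$, and this size is specified by $O(\ln\ln(1/\eta))$ digits. We build a threshold that stores shifts of all small sizes in a ramp of the shape $e^{-1/x}$. Four affine ramps select a shift, and the plateaus between the ramps carry the level from one ramp to another.

\begin{lemma}\label{lem:stair}
Let $G>\pi>0$ and $0<\lambda<1$. There is an even $C^\infty$ threshold $H_{\rm st}$, nondecreasing in $|u|$, with
\[
H_{\rm st}=\pi\ \text{on }[-G,G],\qquad \pi\le H_{\rm st}\le(1+\lambda)\pi,
\]
and with the following property. For all small $\eta$, any level in $[-G,G]$ can be shifted in either direction by an amount in $[\eta/2,3\eta/2]$, in at most $C\ln\ln(1/\eta)$ steps through levels in $[-C,C]$. Moreover, $H_{\rm st}$ is $(\eta,C\ln\ln(1/\eta))$-tunable.
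\end{lemma}

\begin{proof}
\emph{The threshold.} Choose an odd integer $q_0\ge12/\lambda$. Put $\rho=\pi/q_0$ and $q_j=q_0+2j$. We say that the level
\[
u=\rho\big(m-\tfrac18+\tfrac34x\big),\qquad m\in\Z,\quad x\in[0,1],
\]
lies in \emph{cell} $m$ and has \emph{content} $x$. Choose an integer $m_1\ge(G+2\pi)/\rho$, and set $m_{j+1}=m_j+2q_j+3$ for $1\le j\le5$. The plateaus are the following sets of cells:
\begin{align*}
\cP_0&=[0,m_1),&\cP_1&=[m_1,m_2),\\
\cP_j&=(m_j,m_{j+1})\ \ (2\le j\le5),&\cP_6&=(m_6,\infty).
\end{align*}
On the cells of $\cP_j$ put $H_{\rm st}=\rho q_j$. On the five \emph{ramp cells} $m_2,\dots,m_6$ put
\[
H_{\rm st}=\rho\big(q_j-1+\tfrac34g_j(x)\big),
\]
where
\[
(g_2,\dots,g_6)=\Big(x,\ x-1,\ \psi(x),\ \frac x2,\ \frac{x-1}2\Big).
\]
Here $\psi(x)=e^{-1/x}$ for $x>0$, and $\psi(x)=0$ otherwise.

Each $g_j$ is smooth and nondecreasing on $\R$, and $|g_j|\le1$ on $[0,1]$. The values on ramp cell $m_j$ thus lie strictly between $\rho q_{j-1}$ and $\rho q_j$. We can therefore fill the gaps between cells smoothly and monotonically, and extend evenly to $u<0$. The result has the stated bounds and equals $\pi$ for $|u|\le G+\pi$.

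A step from a cell of $\cP_j$ changes the cell by $\pm q_j$ and preserves the content. A step from ramp cell $m_j$ acts by
\begin{equation}\label{eq:ramp}
(m_j,x)\mapsto\big(m_j\pm(q_j-1),\ x\pm g_j(x)\big),
\end{equation}
provided that the new content is in $[0,1]$. The new cell is in $\cP_j$ for a step up and in $\cP_{j-1}$ for a step down.

\emph{Moving between cells.} We claim that any cell of $\cP_0\cup\dots\cup\cP_5$ can be reached from any other without changing the content. Inside $\cP_j$, steps connect all cells of one residue class modulo $q_j$. Let $m$ be the highest cell of its class in $\cP_j$.
\begin{itemize}
\item If $j=0$ or $m\not\equiv m_{j+1}$, a step up leads to $m+q_j\in\cP_{j+1}$. A step down then leads to $m-2\in\cP_j$.
\item Otherwise $j\ge1$ and the class contains $m_j+3$. From that cell a step down leads into $\cP_{j-1}$. A step up then leads to $m_j+1\in\cP_j$.
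\end{itemize}
So the residue can always be lowered by $2$. Since $q_j$ is odd, all cells of $\cP_j$ are mutually reachable. The same moves connect neighboring plateaus in both directions, which proves the claim. There are finitely many such cells, so a bounded number of steps suffices.

Ramp cell $m_j$ is reached from $m_j-q_{j-1}\in\cP_{j-1}$. By \eqref{eq:ramp}, each of the operations
\begin{equation}\label{eq:ops}
x\mapsto\frac{x+b}2,\qquad x\mapsto2x-b,\qquad x\mapsto x\pm\psi(x),
\end{equation}
with $b\in\{0,1\}$, can thus be applied to the content in a bounded number of steps, provided that its result is in $[0,1]$. The first uses a step down from $m_5$ or $m_6$, the second a step up from $m_2$ or $m_3$, and the third a step from $m_4$. Each ends in $\cP_0\cup\dots\cup\cP_5$.

\emph{The shift.} Let $|u|\le G$. One of $\pm u/\rho$ has fractional part in $[0,\frac12]$. By symmetry we may assume that $u/\rho$ does, so $u$ has content $x\in[\frac16,\frac56]$. Boundedly many steps of size $\pi$ bring it into $\cP_0$. Put
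\begin{gather*}
\eta'=\frac{4\eta}{3\rho},\qquad k=\lceil3\log_2\ln(1/\eta)\rceil,\\
\Lambda=\ln(2^k/\eta'),\qquad l=\lfloor2^k/\Lambda\rfloor .
\end{gather*}
For small $\eta$ we have $\Lambda>1$ and $2^k\ge4\Lambda^2$.

Apply the first operation in \eqref{eq:ops} with the $k$ binary digits of $l$, least significant first. The content becomes $\zeta=(x+l)/2^k$. Since $|\zeta-1/\Lambda|\le1/(4\Lambda^2)$, we have $|1/\zeta-\Lambda|\le\frac13$, and so
\[
e^{-1/3}\eta'\le2^k\psi(\zeta)\le e^{1/3}\eta' .
\]
Apply the third operation. The content becomes $(x'+l)/2^k$, where $x'=x\pm2^k\psi(\zeta)$ lies in $[0,1]$ for small $\eta$. Now undo the $k$ halvings with the second operation. All intermediate contents are images of $x'$ under halvings, so they lie in $[0,1]$. Finally return to the original cell. The level has moved by $\frac34\rho\,2^k\psi(\zeta)\in[\eta/2,3\eta/2]$, in $O(k)$ steps.

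\emph{Tunability.} Since $H_{\rm st}<2G$, steps toward zero bring any level into $[-G,G]$. Repeated shifts toward $v$ then bring it within $\eta$ of $v$. From a distance of at most $4\eta$, six shifts suffice.
\end{proof}

\begin{table}[t]
\centering
\caption{Event rates in Theorems~\ref{th:upper} and~\ref{th:lower}}\label{tab}
\begin{tabular}{ll}
\toprule
Threshold&Order $\Gamma(\eps)$\\
\midrule
Fixed&$\eps^{-1/n}$\\
Relative&$\eps^{-1/(n+1)}\ln(1/\eps)$\\
Switched&$(\eps^{-1}\ln(1/\eps))^{1/(n+1)}$\\
Staircase&$(\eps^{-1}\ln\ln(1/\eps))^{1/(n+1)}$\\
\bottomrule
\end{tabular}
\end{table}

We can now state the guarantees of the four designs.

\begin{theorem}\label{th:upper}
Consider the MAS \eqref{eq:mas} with a spanning tree, under Assumption~\ref{as:smooth}, and fix a bounded set of initial states. Let $H$ be one of the following:
\begin{itemize}
\item $H_{\rm fix}$;
\item $H_{\rm rel}$ with rational $\Delta,\pi^*$;
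\item $H_{\rm sw}$ with rational $\pi,\pi^*,\Delta$, where $G>U+\pi$ and $\pi\le\Delta G+\pi^*$;
\item $H_{\rm st}$ with $G>U+\pi$.
\end{itemize}
For every small $\eps$ there are causal controllers, using only samples of $z_i$, such that
\[
|e_i(t)|\le\eps\quad(t\ge2),\qquad\overline R_i\le C\,\Gamma(\eps),
\]
with $\Gamma$ as in Table~\ref{tab}. The states, inputs and commands are bounded independently of $\eps$, and there is no Zeno behavior.
\end{theorem}

\begin{proof}
For $H_{\rm fix}$, use the relay schedule with $\omega_0=\frac12$. Apply Lemma~\ref{lem:loop} with $\omega=1$ and $h=(\eps/C_0)^{1/n}$. Each period has $O(1)$ events.

For $H_{\rm rel}$, use Lemma~\ref{lem:tune} at the start of each period to bring the level within $h$ of the demand. Apply Lemma~\ref{lem:loop} with $\omega=2h$ and $h=(\eps/(2C_0))^{1/(n+1)}$. Each period has $O(\ln(1/h))$ events.

For $H_{\rm sw}$ put $K=C\ln(1/\eps)$, and for $H_{\rm st}$ put $K=C\ln\ln(1/\eps)$. Let $\eta=(\eps K^n)^{1/(n+1)}$. Since $\eta\ge\eps$, Lemma~\ref{lem:tune} or Lemma~\ref{lem:stair} shows that $H$ is $(\eta,K)$-tunable. Lemma~\ref{lem:pulse} gives the error $\eps$ and the rate $C(K/\eps)^{1/(n+1)}$.

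States and demands are bounded by Lemma~\ref{lem:loop}. Each period either ends near its demand or uses the relay schedule, so the levels at sampling instants are uniformly bounded. The intermediate levels are then uniformly bounded by construction, and the commands interpolate them. Every period has finitely many events.
\end{proof}

\section{Lower Bounds on the Event Rate}\label{sec:lower}

Let Assumptions~\ref{as:smooth} and~\ref{as:move} hold. Fix a follower and a number $M$. Consider any trajectory of \eqref{eq:mas} and \eqref{eq:trigger} with a continuous command and
\begin{equation}\label{eq:adm}
\sup_t\|x_i(t)\|\le M,\qquad\limsup_{t\to\infty}|e_i(t)|\le\eps .
\end{equation}
Nothing is assumed about how the command is produced. We take $\eps$ small and consider only times late enough that $|e|\le2\eps$. Put $\bar h=\eps^{1/(n+1)}$.

Let $4\kappa$ be the lower limit in Assumption~\ref{as:move}. Choose $\tau>0$ with $\tau\sup|\ddot u^*|\le\kappa$. Call $[j\tau,(j+1)\tau)$ a \emph{sweep} if $|\dot u^*|\ge2\kappa$ somewhere in it. Sweeps have lower density at least $2\kappa/L$ among these intervals. On a sweep, $u^*$ is monotone and $\kappa\le|\dot u^*|\le L$. The events cut each sweep into intervals of constant input, which we call \emph{holds}.

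\begin{lemma}\label{lem:hold}
There are $C_1,C_2\ge1$ such that, if $\eps^{1/n}\le\ell\le\bar h$, then $|u-u^*|\le C_1\eps/\ell^n$ throughout every hold of length at least $\ell$. Every hold has length at most $C_2\bar h$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:diff}(a) to $e$ on a subinterval of length $\ell$ of the hold. By \eqref{eq:normal}, the level $u$ differs by at most $C\eps/\ell^n\le C$ from an average of $F(t,E(t))$ over that subinterval. By \eqref{eq:adm}, $F$ is bounded. Hence $u$ and $e^{(n)}$ are bounded on the hold. Lemma~\ref{lem:diff}(b), on subintervals of length $\eps^{1/n}$, now gives $\|E\|\le C\eps^{1/n}\le C\ell$. Thus the average differs from $u^*(t)$ by at most $C\ell$ for every $t$ in the subinterval. Since $\ell\le\eps/\ell^n$, the first claim follows.

On a hold of length at least $\bar h$ we have $|u-u^*|\le C_1\bar h$. Its length is therefore at most $2C_1\bar h/\kappa$.
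\end{proof}

The next lemma shows that a low event rate requires many short sequences of steps with small but nonzero displacement.

\begin{lemma}\label{lem:alt}
There are $c_1,\delta_0>0$ and $C_3\ge1$ with the following property. Let $K\ge1$, and suppose that
\[
\delta:=C_1(\eps K^n)^{1/(n+1)}\le\delta_0 .
\]
Then at least one of these statements holds.
\begin{itemize}
\item[(a)] $\underline R_i\ge c_1(K/\eps)^{1/(n+1)}$.
\item[(b)] There are at least $c_1/\delta$ levels in $[-U-1,U+1]$, pairwise at least $\delta$ apart, each of which is moved a distance in $[\delta,C_3\delta]$ by some sequence of at most $C_3K$ steps.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\delta_0=\min\{1,\kappa\tau/9\}$ and $\ell=(\eps/K)^{1/(n+1)}$. Then $\delta=C_1\eps/\ell^n=C_1K\ell$ and $\eps^{1/n}\le\ell\le\bar h$. If every late sweep has more than $\nu=\tau/(24\ell)$ holds, then (a) holds. Otherwise take a late sweep with at most $\nu$ holds.

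Call a hold \emph{long} if its length is at least $\ell$. On long holds $|u-u^*|\le\delta$. The other holds have total length at most $\tau/24$. Cut the sweep into $m=\lfloor\kappa\tau/(9\delta)\rfloor$ equal blocks, each of length between $9\delta/\kappa$ and $18\delta/\kappa$.

At most $m/8$ blocks have a first or last third that meets no long hold. At most $m/4$ blocks contain more than $4\nu/m$ events, and $4\nu/m\le3C_1K/\kappa$. Discarding both kinds leaves at least $m/2\ge\kappa\tau/(36\delta)$ blocks.

In each remaining block choose $t$ in the first third and $t'$ in the last third, both in long holds. Then
\[
3\delta\le|u^*(t')-u^*(t)|\le18L\delta/\kappa .
\]
Hence $\delta\le|u(t')-u(t)|\le C_3\delta$. The times $t$ of different blocks are at least $6\delta/\kappa$ apart, so their levels differ by at least $4\delta$. This is (b).
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:smooth} and~\ref{as:move} hold, and fix $M$ and $H$. There is $c>0$ such that, for all small $\eps$, every trajectory with a continuous command that satisfies \eqref{eq:adm} obeys the following bounds.
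\begin{itemize}
\item[(i)] If $H=H_{\rm fix}$, then $\underline R_i\ge c\,\eps^{-1/n}$.
\item[(ii)] If $H=H_{\rm rel}$ with rational $\Delta,\pi^*$, then
\[
\underline R_i\ge c\,\eps^{-1/(n+1)}\ln(1/\eps).
\]
\item[(iii)] If $H$ is rational piecewise affine, as $H_{\rm sw}$ is, then
\[
\underline R_i\ge c\,(\eps^{-1}\ln(1/\eps))^{1/(n+1)} .
\]
\item[(iv)] If $H$ is piecewise Lipschitz, then
\[
\underline R_i\ge c\,(\eps^{-1}\ln\ln(1/\eps))^{1/(n+1)}
\]
unless $\lfloor\log_2(1/\eps)\rfloor\in\mathcal J$. The set $\mathcal J$ does not depend on the trajectory, and $\#(\mathcal J\cap[1,J])=O(\sqrt J)$.
\end{itemize}
\end{theorem}

Thus the first three orders in Theorem~\ref{th:upper} are exact. No piecewise Lipschitz threshold admits a rate that is $o(\Gamma(\eps))$ for the staircase order $\Gamma$.

\begin{proof}
(i) Choose $K$ so that $\delta=\min\{\delta_0,\pi/(2C_3)\}$. Then $K$ is a constant times $\eps^{-1/n}$. Every nonzero displacement has modulus at least $\pi$, so (b) of Lemma~\ref{lem:alt} fails, and (a) gives the claim.

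For the other parts, extend each piece $H_j$ of $H$ to a Lipschitz function on $\R$, affine in (ii) and (iii). Let $\mathcal W_k$ consist of all compositions of between $1$ and $k$ maps of the form $u\mapsto u\pm H_j(u)$. Any nonempty sequence of at most $k$ steps takes its starting level $v$ to $g(v)$ for some $g\in\mathcal W_k$. There is $A\ge2$ such that
\begin{equation}\label{eq:words}
\#\mathcal W_k\le A^k,\qquad \operatorname{Lip}(g-\mathrm{id})\le A^k\quad(g\in\mathcal W_k).
\end{equation}
In (ii) and (iii), let $D$ be a common denominator of the coefficients of the $H_j$, and take $A\ge D$. The coefficients of $g-\mathrm{id}$ lie in $D^{-k}\Z$, so each is zero or has modulus at least $A^{-k}$.

(ii) By \eqref{eq:nonres}, no $g\in\mathcal W_k$ has slope one. Each therefore has a fixed point $v_g$, and
\begin{equation}\label{eq:fp}
|v-v_g|\le A^k|g(v)-v| .
\end{equation}
Take $k=\lfloor\gamma\ln(1/\eps)\rfloor$, with $\gamma>0$ so small that $k^2A^{2k}\bar h^{1/2}\to0$. We show that every late sweep has at least $ck/\bar h$ events. We may assume that it has at most $k/\bar h$ holds.

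Now call a hold long if its length is at least $\ell=\bar h/k^2$. The other holds have total length at most $1/k\le\tau/2$. By Lemma~\ref{lem:hold}, there are at least $\tau/(2C_2\bar h)$ long holds, and on them
\[
|u-u^*|\le C_1k^{2n}\bar h\le\bar h^{1/2}.
\]
Consider the pairs of successive long holds. At most $\tau\bar h^{-1/2}$ pairs have a time gap greater than $\bar h^{1/2}$. In every other pair the two levels differ by at most $C\bar h^{1/2}$.

Suppose that such a pair is separated by at most $k$ events. By \eqref{eq:fp}, $u^*$ stays within $CA^k\bar h^{1/2}$ of some $v_g$ throughout the first hold. The set of all such times in the sweep has measure at most $CA^{2k}\bar h^{1/2}$. So the number of these pairs is at most $CA^{2k}\bar h^{1/2}/\ell=o(1/\bar h)$. At least $c/\bar h$ pairs remain, each separated by more than $k$ events. This proves (ii).

(iii) Take $K=\gamma\ln(1/\eps)$ and $k=\lceil C_3K\rceil$, with $\gamma>0$ so small that $A^{2k}\delta\to0$. A map $g\in\mathcal W_k$ of slope one has displacement zero or of modulus at least $A^{-k}>C_3\delta$. It accounts for none of the levels in (b). For any other $g$, the set where $|g(v)-v|\le C_3\delta$ is an interval of length at most $2C_3A^k\delta$. It contains at most $2C_3A^k+1$ of those levels. The total is $O(A^{2k})=o(1/\delta)$. Hence (b) fails and (a) holds.

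(iv) The idea is that one map can supply shifts at only a limited number of scales. Let $J$ be a large power of two. For all integers $j\in[J,2J)$ use the same
\[
K=\frac{\ln J}{4C_3\ln A},\qquad k=\lceil C_3K\rceil,
\]
so that $A^{2k}\le A^2\sqrt J$. Put $\delta_j=C_1(2^{-j}K^n)^{1/(n+1)}$. Let $Z_j$ be the set of $v\in[-U-2,U+2]$ such that
\begin{equation}\label{eq:Z}
\delta_j/4\le|g(v)-v|\le2C_3\delta_j
\end{equation}
for some $g\in\mathcal W_k$. The $\delta_j$ form a geometric sequence with ratio $2^{-1/(n+1)}$. A given pair $(v,g)$ therefore satisfies \eqref{eq:Z} for a bounded number of indices $j$. Writing $|Z_j|$ for Lebesgue measure, we obtain
\[
\sum_{J\le j<2J}|Z_j|\le CA^k .
\]
Put $j$ in $\mathcal J$ if $|Z_j|\ge c_1A^{-k}$. At most $CA^{2k}\le C\sqrt J$ indices in $[J,2J)$ are of this kind. Summing over powers of two gives the stated bound on $\mathcal J$.

Now let $j=\lfloor\log_2(1/\eps)\rfloor\in[J,2J)$, so that $\delta\in[\delta_j/2,\delta_j]$. Suppose that (b) holds. By \eqref{eq:words}, the open interval of radius $\delta/(2A^k)$ around each of its levels lies in $Z_j$. These intervals are disjoint, so $|Z_j|\ge c_1A^{-k}$ and $j\in\mathcal J$. For $j\notin\mathcal J$ we must therefore have (a), and $K\ge c\ln\ln(1/\eps)$ completes the proof.
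\end{proof}

\begin{remark}[Exceptional scales occur]
The set $\mathcal J$ cannot be dropped from (iv). In Lemma~\ref{lem:stair}, replace $\psi$ by a smooth nondecreasing function with values in $[0,1]$ that equals $\exp(-e^{k^2})$ on $[2^{-k},2^{1-k}]$ for each even $k\ge2$. With $l=1$, the same construction gives shifts of size $\eta_k=\frac34\rho\,2^k\exp(-e^{k^2})$ in $O(k)$ steps. Lemma~\ref{lem:pulse} then gives accuracies $\eps_k$ at rate $O((k/\eps_k)^{1/(n+1)})$, while $\ln\ln(1/\eps_k)\sim k^2$.
\end{remark}

\begin{remark}[Unrestricted inputs and dwell time]
If input values may be chosen freely, Lemma~\ref{lem:loop} with $\omega=h$ and Lemma~\ref{lem:hold} recover the order $\eps^{-1/(n+1)}$. So the double logarithm is the cost of using a threshold. Lemma~\ref{lem:hold} also shows that two adjacent holds cannot both be longer than $C\eps^{1/n}$, since their levels differ by at least $\inf H$. The minimum inter-event time is thus $O(\eps^{1/n})$ for every threshold. Any improvement on the order of the fixed threshold requires unevenly spaced events, and a dwell-time bound cannot detect it.
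\end{remark}

\section{Illustrative Example}\label{sec:ex}

We use the graph and leader of \cite{wang}: $p(2)=0$, $p(1)=p(3)=2$, $p(4)=1$ and $y_r=-0.5\sin4t\cos2t$. In the example of that paper the first channel depends on $x_{i,2}$ and the disturbances depend on the state, so we simplify the dynamics to fit \eqref{eq:mas}:
\begin{align*}
\dot x_{i,1}&=x_{i,2},\\
\dot x_{i,2}&=u_i-0.5x_{i,1}^2\cos x_{i,2}+0.2\cos^2t .
\end{align*}
The ideal input is
\[
u_i^*=9\sin6t+\sin2t+0.5y_r^2\cos\dot y_r-0.2\cos^2t .
\]
It is periodic and nonconstant, and $U<10.4$. We keep the values $\pi=2.5$, $\pi^*=2$ and $\Delta=0.245$ of \cite{wang} and raise the gate to $G=13$. All hypotheses then hold. The best rates of the fixed, relative and switched strategies have orders
\[
\eps^{-1/2},\qquad\eps^{-1/3}\ln(1/\eps),\qquad(\eps^{-1}\ln(1/\eps))^{1/3}.
\]

For the staircase take $q_0=125$ and $m_1=900$. The threshold rises from $2.50$ to $2.74$ in six increments of $0.04$, near $|u|=18$, $23.14$, $28.36$, $33.66$, $39.04$ and $44.5$. It stays within ten percent of the fixed threshold and permits the rate $O((\eps^{-1}\ln\ln(1/\eps))^{1/3})$.

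These statements concern the best controllers as $\eps\to0$. Our constants are large, and we claim no advantage at the accuracy of the simulation in \cite{wang}.

\section{Conclusion}\label{sec:con}

For smooth signals and a persistently varying ideal input, we found the best event rates of the fixed, relative and switched strategies, with rational parameters and a large enough gate. A smooth monotone staircase improves on all three. Its rate exceeds that of unrestricted sampled control by the factor $(\ln\ln(1/\eps))^{1/(n+1)}$, and every piecewise Lipschitz threshold incurs this factor outside a set of scales of density zero. The constructions rely on exact measurements, exact step sizes and brief bursts of events. It remains open how the rates change when these are limited, and whether an analytic threshold can attain the double-logarithmic order.

\end{document}
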